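# Generic Finite Reduction in Infinitely Constrained Optimization. The Roles of Reflexivity and of the Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** The necessary conditions of Kruger and López for problems with infinitely many constraints apply to finitely stationary points, and a minimizer need not be such a point. We prove a variational principle producing minimizers of perturbed problems at which all but finitely many constraints are uniformly slack. It requires no convexity, weak semicontinuity or structure of the index set. For uniformly Lipschitz constraints on a separable reflexive space, every local solution has this property after a Baire generic perturbation of the objective (bounded and Lipschitz) and of the right-hand sides (bounded). The corresponding statement about global solutions of minimax problems bounded below characterizes reflexivity. In $L^p[0,1]$, $1<p<\infty$, that statement holds for all collections with a given concave modulus of continuity $\omega$ if and only if $\int_0^1 r^{q-1}\omega(r)^{-q}\,dr=\infty$, where $q=\max\{p,2\}$.

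## 1 Introduction

This article is concerned with the problems

$$\text{Minimize}\quad f(x)+\sup_{i\in I}f_i(x)$$

and

$$\text{Minimize}\quad f(x)\quad\text{subject to}\quad f_i(x)\le0,\ i\in I,$$

where $f$ is lower semicontinuous on a Banach space $X$ and $I$ is an arbitrary index set.

Kruger and López [1], building on [2], derived multiplier rules for such problems at *finitely stationary* points. These are the points whose stationarity is witnessed, to any accuracy, by finitely many of the functions $f_i$. A minimizer can fail to be finitely stationary [1, Example 6.1], so the hypothesis has to be checked separately [1, Remark 6.1]. We ask when it holds for a typical problem.

Later work has treated arbitrary minimizers by allowing weak* approximations in the conclusions. See Mordukhovich and Nghia [3] for Lipschitz data, Pérez-Aros [4] for lower semicontinuous data, and [5] for recent results in the convex case. Such formulas do not reduce the problem to finitely many constraints.

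Generic local reduction is classical when $X$ is finite dimensional and the data depend smoothly on a finite dimensional index [6, 7]. For finitely many smooth constraints, see [8]. In infinite dimensions, variational principles give generic existence and well-posedness [9–12], but do not count the constraints that matter at the solution.

The difficulty can be seen in $\ell_2$ with $f_n(x):=-(\sum_{k\ge n}x_k^2)^{1/2}$. The supremum of these 1-Lipschitz functions is identically zero, while the maximum of any finitely many of them has minimal value $-1$ on the unit ball. Thus finite subproblems need not approximate even the optimal value.

We perturb the objective by a bounded Lipschitz function and the functions $f_i$ by a bounded family of constants. "Generic" refers to Baire category in the space of these perturbations. The main conclusions are the following.

- If $X$ is separable and reflexive and the $f_i$ are uniformly Lipschitz near each point, then, generically, all but finitely many $f_i$ are uniformly inactive at every local solution (Theorem 4.1). For $C^1$ data and $C^1$ perturbations, the classical Karush–Kuhn–Tucker conditions hold there with unique multipliers (Theorem 6.1).
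- For global solutions of minimax problems bounded below, generic finite reduction holds for all uniformly Lipschitz collections if and only if $X$ is reflexive (Theorem 5.1).
- In an infinite dimensional Hilbert space, the same global statement holds for all collections with concave modulus $\omega$ if and only if $\int_0^1 r\,\omega(r)^{-2}dr=\infty$. In particular, it holds for a modulus equal to $r\log^s(1/r)$ near zero exactly when $s\le1/2$. Theorem 5.2 also covers $L^p$.

The paper is organized as follows. Section 2 fixes the notation. The variational principle is proved in Section 3 and applied to generic problems in Section 4. Section 5 contains the converse statements, and Section 6 the optimality conditions.

The proofs replace the supremum, a small fraction at a time, by individual functions $f_i$. They borrow three known devices:

- penalization of the distance to a segment, as in mean value inequalities [13];
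- the potential argument behind Blackwell's approachability theorem [14] (compare Maurey's lemma [15]);
- the use of approximate midpoints in uniformly convex spaces, as in [16].

## 2 Preliminaries

Throughout, $X$ is a real Banach space, $B_\rho(x)$ is a closed ball, $t_+:=\max\{t,0\}$, and
$$[x]:=\min\{\|x\|,1\}.$$
The function $f:X\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. The functions $f_i$ ($i\in I\neq\emptyset$) and $F:=\sup_{i\in I} f_i$ are real-valued. For $b\in\ell_\infty(I)$, put $F_b:=\sup_{i\in I}(f_i+b_i)$.

Let $\mathcal G$ be the Banach space of bounded Lipschitz functions on $X$, with norm $\|g\|_\infty+\operatorname{Lip}g$. If the norm of $X$ is Fréchet differentiable away from zero, the results of Section 4 also hold for the closed subspace $\mathcal G^1$ of $C^1$ functions. For $(g,b)\in\mathcal G\times\ell_\infty(I)$, consider

$$\text{Minimize}\quad f(x)+g(x)+F_b(x),\tag{P}$$

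$$\text{Minimize}\quad f(x)+g(x)\quad\text{subject to}\quad F_b(x)\le0.\tag{Q}$$

Feasible points are required to lie in $\operatorname{dom}f$.

**Definition 2.1** A feasible point $\bar x$ is *finitely constrained* iff there is a finite set $J\subset I$ such that $\sup_{i\notin J}(f_i(\bar x)+b_i)$ is less than $F_b(\bar x)$ in the case of (P), or less than $0$ in the case of (Q).

If the $f_i$ are equicontinuous at such a point, the problem coincides near it with the subproblem indexed by $J$.

Following [1, Definition 6.1], $\bar x\in\operatorname{dom}f$ is *Fréchet finitely stationary* for (P) iff, for any $\varepsilon>0$, there are $\rho>0$ and a finite nonempty $J\subset I$ such that

$$(f+g)(x)+\max_{i\in J}(f_i(x)+b_i)+\varepsilon\|x-\bar x\|>(f+g+F_b)(\bar x)\quad\forall x\in B_\rho(\bar x)\setminus\{\bar x\}.\tag{1}$$

A *modulus* is a continuous, concave, strictly increasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$. A function $\psi$ with modulus $\omega$ on $C\subset X$ extends to $X$, with the same modulus, as $\inf_{z\in C}(\psi(z)+\omega(\|\cdot-z\|))$.

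We call $X$ *$q$-convex* ($q\ge2$) iff, for some $\nu\in\,]0,1]$,

$$\|x+y\|^q+\nu\|x-y\|^q\le2^{q-1}(\|x\|^q+\|y\|^q)\quad\forall x,y\in X.\tag{2}$$

Hilbert spaces are 2-convex, and $L^p$ is $\max\{p,2\}$-convex for $1<p<\infty$ [17].

Besides Ekeland's principle [9], we use three published facts.

**(F1)** Every reflexive space has an equivalent norm such that its square and the square of the dual norm are continuously Fréchet differentiable [18, Chapters II and VII].

**(F2)** A relatively weakly compact subset of a Banach space lies in the image of the unit ball of some reflexive space under a bounded linear operator [19].

**(F3)** If a bounded set $K\subset X^*$ is not relatively weakly compact, then there are $a_n\in K$ and $x_m\in B_1(0)$ for which the two iterated limits of $\langle a_n,x_m\rangle$ exist and differ [20].

## 3 Finite Reduction Principle

**Definition 3.1** The collection $\{f_i\}_{i\in I}$ is *admissible* on a closed set $C\subset X$ iff one of the following conditions holds.

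**(L)** There are a reflexive space $Y$ and a Lipschitz mapping $A:C\to Y$ such that $|f_i(x)-f_i(z)|\le\|Ax-Az\|$ for all $i\in I$ and $x,z\in C$.

**(M)** The space $X$ is $q$-convex, and the $f_i$ have a common modulus $\omega$ on $C$ with
$$\int_0^1\frac{r^{q-1}}{\omega(r)^q}\,dr=\infty.\tag{3}$$

If $X$ is reflexive, every uniformly Lipschitz collection satisfies (L). Admissibility is preserved by adding a bounded family of constants, multiplying by a common positive number, and adjoining the zero function.

**Theorem 3.1** *Suppose the collection is admissible on $C$, the set $C$ meets $\operatorname{dom}f$, and $f+F$ is bounded below on $C$. Then, for any $\varepsilon>0$, there exist $\bar x\in C\cap\operatorname{dom}f$, a finite set $J\subset I$, and $b\in\ell_\infty(I)$ with $0<b_i\le\varepsilon$ for $i\in J$ and $b_i=0$ otherwise, such that*
$$F(\bar x)<F_b(\bar x),\tag{4}$$
$$f(x)+F_b(x)\ge f(\bar x)+F_b(\bar x)-\varepsilon[x-\bar x]\quad\forall x\in C.\tag{5}$$
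*If $X$ is $q$-convex and the $f_i$ are $L$-Lipschitz on $C$, one can ensure $|J|\le1+c(L/\varepsilon)^q$, where $c$ depends only on $q$ and $\nu$.*

Inequality (5) alone follows from Ekeland's principle. The new conclusion is (4), which makes all indices outside $J$ uniformly inactive.

For a finite $J\subset I$, a *$J$-average* is a function
$$\Psi=f+\mu F+\sum_{i\in J}\lambda_if_i,\qquad \mu,\lambda_i\ge0,\quad\mu+\sum_{i\in J}\lambda_i=1.$$
We call $\mu$ its *residual weight*. The next lemma allows us to verify (5) using different averages at different distances from $\bar x$.

**Lemma 3.1** *Let $\bar x\in C\cap\operatorname{dom}f$, $\delta>0$, $\rho\in\,]0,1]$, and let $J$ be finite and nonempty with $F(\bar x)-f_i(\bar x)\le\delta$ for $i\in J$. Suppose that, for every $x\in C$, some $J$-average satisfies*
$$\Psi(x)\ge\Psi(\bar x)-\delta[x-\bar x],$$
*and that it can be chosen with zero residual weight when $\|x-\bar x\|\le\rho$. Then there is a $b$ as in Theorem 3.1 satisfying (4) and (5) with $\varepsilon=2\delta$.*

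*Proof* Put $b_i:=F(\bar x)-f_i(\bar x)+\delta\rho$ for $i\in J$, and $b_i:=0$ otherwise. Then $F_b(\bar x)=F(\bar x)+\delta\rho$, which gives (4). Moreover,
$$F_b(x)-F_b(\bar x)\ge f_i(x)-f_i(\bar x)\ \ (i\in J),\qquad F_b(x)-F_b(\bar x)\ge F(x)-F(\bar x)-\delta\rho.$$
Averaging gives
$$(f+F_b)(x)-(f+F_b)(\bar x)\ge\Psi(x)-\Psi(\bar x)-\mu\delta\rho.$$
We need $\mu>0$ only when $[x-\bar x]\ge\rho$, so (5) follows. □

### 3.1 Lipschitz collections

Assume (L), with $Y\ne\{0\}$ renormed as in (F1). After multiplying $f$, the $f_i$ and $A$ by suitable constants, we may assume that (L) holds with a 1-Lipschitz mapping $A$. The functions
$$\varphi_i(y):=\inf_{x\in C}\big(f_i(x)+\|y-Ax\|\big),\qquad\varphi:=\sup_{i\in I}\varphi_i$$
are 1-Lipschitz on $Y$ and satisfy $\varphi_i\circ A=f_i$ and $\varphi\circ A=F$.

The following lemma exchanges a fraction of $F$ for a single $f_i$. It controls the resulting change of an approximate subgradient in one prescribed direction.

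**Lemma 3.2** *Let $\Psi$ be lower semicontinuous on $C$ and finite at $x$. Suppose $s\in Y^*$, $\gamma\ge0$ and $\rho>0$ satisfy*
$$\Psi(z)-\Psi(x)\ge\langle s,Az-Ax\rangle-\gamma\|z-x\|\quad\forall z\in C\cap B_\rho(x).\tag{6}$$
*Let $\lambda\in\,]0,1]$, $h\in Y$, $\kappa>0$, $\xi>0$ and $\gamma'>\gamma$. Then there exist $i\in I$, $x'\in C$, $u\in Y^*$ and $\rho'>0$ such that, with $\Psi':=\Psi+\lambda(f_i-F)$:*

(i) *the numbers $\|x'-x\|$, $|\Psi(x')-\Psi(x)|$ and $F(x')-f_i(x')$ are less than $\xi$;*

(ii) *$\|u\|\le3$ and $\langle u,h\rangle\le\kappa$;*

(iii) *$\Psi'(z)-\Psi'(x')\ge-(\|s\|+3\lambda+\gamma')\|z-x'\|$ for all $z\in C\cap B_\rho(x)$;*

(iv) *condition (6) holds for $(\Psi',x',s+\lambda u,\gamma',\rho')$.*

*Proof* We may assume $\|h\|=1$, $\kappa<1$ and $\xi<\rho$. Put $\delta:=(\gamma'-\gamma)/3$ and
$$R(z):=\Psi(z)-\Psi(x)-\langle s,Az-Ax\rangle+\gamma\|z-x\|.$$
Then $R\ge0$ on $C\cap B_\rho(x)$. Given $\tau>0$, choose $i$ with $(\varphi-\varphi_i)(Ax-\tau h)\le\kappa\tau/4$, and define
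$$N(y):=\big(\|y\|^2+(\kappa\tau/12)^2\big)^{1/2},\qquad p(y):=\min_{0\le t\le\tau}\big(3N(y+th)+\kappa t\big),$$
$$Q(z):=R(z)+\delta\|z-x\|+\lambda\big(f_i(z)-F(z)+p(Az-Ax)\big).$$
The function $N$ is 1-Lipschitz and Fréchet differentiable. The function $Q$ is lower semicontinuous and bounded below on $C\cap B_\rho(x)$, and $Q(x)\le\lambda\kappa\tau/4$. Ekeland's principle gives a point $x'$ of this set with
$$Q(x')\le\lambda\kappa\tau/4,\qquad Q(z)\ge Q(x')-\delta\|z-x'\|\quad\forall z\in C\cap B_\rho(x).\tag{7}$$

Put $y:=Ax'-Ax$, and let $t$ attain the minimum defining $p(y)$. Since $\varphi-\varphi_i$ is 2-Lipschitz,
$$F(x')-f_i(x')\le\kappa\tau/4+2\|y+th\|+2(\tau-t).\tag{8}$$
Also $p(y)\ge3\|y+th\|+\kappa t$. The first inequality in (7) therefore yields
$$0\le R(x')+\delta\|x'-x\|\le\lambda\big(\kappa\tau/2-\kappa t+2(\tau-t)\big)\le3\tau.$$
This excludes $t=\tau$. Together with (8), it also gives (i) when $\tau$ is small enough.

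Set $u:=-3N'(y+th)$. Then $\|u\|\le3$. Since $t<\tau$ is a minimizer, the right derivative $\kappa-\langle u,h\rangle$ is nonnegative. This proves (ii).

Using the same $t$ to estimate $p(Az-Ax)$ from above, we obtain from (7), for $z\in C\cap B_\rho(x)$,
$$\Psi'(z)-\Psi'(x')\ge\langle s,Az-Ax'\rangle-(\gamma+2\delta)\|z-x'\|-3\lambda\big(N(y+th+Az-Ax')-N(y+th)\big).$$
The Lipschitz property of $N$ gives (iii). Its Fréchet differentiability, together with $\|x'-x\|<\rho$, gives (iv). □

*Proof of Theorem 3.1 under* (L) Put
$$\theta:=\varepsilon/10,\qquad\gamma_k:=\theta(2-2^{-k}),\qquad\beta_k:=\theta(5-2^{-k}).$$
Let $h(s)\in Y^{**}=Y$ be the derivative of $\|\cdot\|^2$ at $s\in Y^*$. Let $\Lambda(s)$ be the largest number in $]0,\theta/3]$ such that
$$\|s+\lambda u\|^2\le\|s\|^2+\lambda\langle u,h(s)\rangle+\lambda\theta^2/2\quad\text{whenever }0\le\lambda\le\Lambda(s),\ \|u\|\le3.\tag{9}$$
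By the continuity of $h$ and the mean value theorem, $\Lambda$ is well defined and bounded away from zero near each point of $Y^*$.

We construct increasing finite sets $J_k$, $J_k$-averages $\Psi_k$ with residual weights $\mu_k$, points $x_k\in C\cap\operatorname{dom}f$, elements $s_k\in Y^*$ and radii $\rho_k\in\,]0,1/2]$ such that:

(a) condition (6) holds for $(\Psi_k,x_k,s_k,\gamma_k,\rho_k)$;

(b) $\|s_k\|^2\le\theta^2(1-\mu_k)$;

(c) for each $z\in C$, some $J_k$-average $\Psi$ satisfies $\Psi(z)\ge\Psi(x_k)-\beta_k[z-x_k]$.

Start with $J_0=\emptyset$, $\Psi_0=f+F$, $s_0=0$ and $\rho_0=1/2$. Ekeland's principle, applied at a $\theta$-minimizer, provides $x_0$ with $\Psi_0(z)\ge\Psi_0(x_0)-\theta[z-x_0]$ on $C$.

If $\mu_k>0$, apply Lemma 3.2 with
$$\lambda=\lambda_k:=\min\{\Lambda(s_k),\mu_k\},\qquad h=h(s_k),\qquad\kappa=\theta^2/2,\qquad\gamma'=\gamma_{k+1},$$
and with $\xi>0$ satisfying
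$$\xi\le\min\{2^{-k}\theta,\rho_k/2\},\qquad(3+\beta_k)\xi\le(\beta_{k+1}-\beta_k)\rho_k/2.$$
Add the resulting index to $J_k$, and put
$$\Psi_{k+1}:=\Psi',\quad x_{k+1}:=x',\quad s_{k+1}:=s_k+\lambda_ku,\quad\rho_{k+1}:=\min\{\rho',1/2\}.$$
Then $\mu_{k+1}=\mu_k-\lambda_k$. Property (a) follows from (iv), and (b) from (ii) and (9).

We check (c). For $z\in C\cap B_{\rho_k}(x_k)$, use $\Psi_{k+1}$ and (iii), noting that $\|s_k\|+3\lambda_k+\gamma_{k+1}\le4\theta$ and $\|z-x_{k+1}\|\le1$. For any other $z\in C$, keep the average $\Psi$ from the previous stage. It differs from $\Psi_k$ by a 2-Lipschitz function, so $|\Psi(x_{k+1})-\Psi(x_k)|\le3\xi$. Since $[z-x_{k+1}]\ge\rho_k/2$,
$$\Psi(z)-\Psi(x_{k+1})\ge-\beta_k[z-x_{k+1}]-(3+\beta_k)\xi\ge-\beta_{k+1}[z-x_{k+1}].$$

The construction reaches $\mu_n=0$ for some $n$. Otherwise, $\lambda_k=\Lambda(s_k)$ for all $k$ and $\sum_k\lambda_k\le1$. As $\|s_{k+1}-s_k\|\le3\lambda_k$, the sequence $(s_k)$ would converge. Then $\Lambda(s_k)$ would be bounded away from zero, a contradiction.

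Put $\bar x:=x_n$ and $J:=J_n$. By (i) and the choice of $\xi$, we have $F(\bar x)-f_i(\bar x)\le3\theta$ for $i\in J$. By (a) and (b), $\Psi_n(z)\ge\Psi_n(\bar x)-3\theta\|z-\bar x\|$ on $C\cap B_{\rho_n}(\bar x)$. In view of (c), Lemma 3.1 applies with $\delta=5\theta$ and $\rho=\rho_n$. □

### 3.2 Collections with a modulus of continuity

In the preceding proof, the radii $\rho_k$ may decrease arbitrarily fast. For non-Lipschitz functions this loses too much, because difference quotients grow as the scale decreases. The next argument only halves the scale at each step.

*Proof of Theorem 3.1 under* (M) Extend the $f_i$ from $C$ to $X$ with modulus $\omega$, and set $f=+\infty$ outside $C$. Fix $\theta>0$. Choose $r_0\in\,]0,1]$ with $\omega(6r_0)\le\theta$ and $\theta r_0\le\omega(1)$. Define $r_k$, $w_k$, $\Lambda_k$ and $P_k$ by
$$r_k:=2^{-k}r_0,\quad\omega(w_k)=\frac{\theta r_k}{16},\quad\Lambda_k:=\nu\Big(\frac{w_k}{r_k}\Big)^q,\quad P_k(x):=\theta r_k\Big(\frac{\|x\|}{r_k}\Big)^q.$$
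Then $P_{k+1}=2^{q-1}P_k$ and $w_k\downarrow0$. The integral in (3) over $[w_{k+1},w_k]$ is at most $(w_k/\omega(w_{k+1}))^q$, a fixed multiple of $\Lambda_k$. Hence
$$\sum_k\Lambda_k=\infty.\tag{10}$$
Concavity gives $\omega(w)\le\omega(w_k)\max\{1,(w/w_k)^q\}$. Therefore
$$2\lambda\,\omega(\|x\|)\le\lambda\theta r_k/8+\nu P_k(x)\quad\text{for }x\in X,\ 0<\lambda\le\Lambda_k.\tag{11}$$

We construct averages $\Psi_k$, with residual weights $\mu_k$, and points $x_k\in\operatorname{dom}f$. We keep track of
$$D_k:=\Psi_k(x_k)-\inf_z\big(\Psi_k(z)+P_k(z-x_k)\big)\ge0,\qquad E_k:=\frac{D_k}{\theta r_k}.$$
Let $\Psi_0:=f+F$, and let $x_0$ be a $\theta r_0$-minimizer of $\Psi_0$. Then $E_0+\mu_0\le2$.

*Step 1: two possible moves.* Put
$$D':=\Psi_k(x_k)-\inf_z\big(\Psi_k(z)+P_{k+1}(z-x_k)\big)\in[0,D_k].$$
The *idle move* leaves $\Psi_k$ and $x_k$ unchanged. It gives $D_{k+1}=D'$.

The *exchange move* of size $\lambda\in\,]0,\min\{\Lambda_k,\mu_k\}]$ chooses $x_{k+1}$ with
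$$\Psi_k(x_{k+1})+P_{k+1}(x_{k+1}-x_k)\le\Psi_k(x_k)-D'+\min\{D',\lambda\theta r_k/16\}.\tag{12}$$
(If $D'=0$, take $x_{k+1}=x_k$.) At the reflected point $y_k:=2x_{k+1}-x_k$, choose $i_k$ with $(F-f_{i_k})(y_k)\le\theta r_k/16$. Put $\Psi_{k+1}:=\Psi_k+\lambda(f_{i_k}-F)$. By (11),
$$\lambda(F-f_{i_k})(z)\le3\lambda\theta r_k/16+\nu P_k(z-y_k)\quad\forall z\in X.\tag{13}$$
Inequality (2), applied to $z-x_{k+1}$ and $x_{k+1}-x_k$, reads
$$P_k(z-x_k)+\nu P_k(z-y_k)\le P_{k+1}(z-x_{k+1})+P_{k+1}(x_{k+1}-x_k).$$
Combining it with (13), the definition of $D_k$, and then (12), we get
$$\begin{aligned}\Psi_{k+1}(z)+P_{k+1}(z-x_{k+1})&\ge\Psi_k(x_k)-D_k-P_{k+1}(x_{k+1}-x_k)-3\lambda\theta r_k/16\\&\ge\Psi_k(x_{k+1})+D'-D_k-\lambda\theta r_k/4.\end{aligned}$$
As $\Psi_{k+1}\le\Psi_k$, the exchange move gives
$$D_{k+1}\le D_k-D'+\lambda\theta r_k/4,\qquad\mu_{k+1}=\mu_k-\lambda.\tag{14}$$

*Step 2: termination.* In the mean over the two moves, $D'$ cancels. Consequently, at least one of them satisfies
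$$E_{k+1}+\mu_{k+1}\le E_k+\mu_k-\lambda/4.$$
While $\mu_k>\Lambda_k$, make such a move with $\lambda=\Lambda_k$. Since $E_k+\mu_k\ge0$, (10) shows that we eventually reach $0<\mu_k\le\Lambda_k$. Finish with an exchange move of size $\mu_k$, and call the final index $n$.

Then $\mu_n=0$. We have $E_k\le2$ for $k<n$, and $E_n\le5$ by (14). Let $J$ be the set of indices used in the exchange moves made.

*Step 3: the point $\bar x$.* Apply Ekeland's principle with slope $\theta$ to $\Psi_n+P_{n+1}(\cdot-x_n)$, starting at $x_n$. Let $\bar x$ be the resulting point.

If $\Psi_k(z)+P_{k+1}(z-x_k)\le\Psi_k(x_k)$, then $P_k(z-x_k)\le D_k$, because $P_{k+1}\ge2P_k$. Hence $\|z-x_k\|\le3r_k$. This applies to $z=x_{k+1}$ for $k<n$, and to $z=\bar x$ for $k=n$. Thus
$$\|\bar x-x_k\|\le6r_k,\qquad\|\bar x-y_k\|\le6r_k,$$
the latter for each exchange move. In particular, $F(\bar x)-f_i(\bar x)\le3\theta$ for $i\in J$.

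Below, $c$ denotes constants depending only on $q$. The values $\Psi_k(x_k)$ are nonincreasing, and $\Psi_n(\bar x)\le\Psi_n(x_n)$. Summing (13) at $\bar x$ over the exchange moves made from stage $k$ onwards gives
$$\Psi_k(\bar x)\le\Psi_n(\bar x)+c\theta r_k\le\Psi_k(x_k)+c\theta r_k.\tag{15}$$
Consider $z\in C$. There are three cases.

- If $\|z-\bar x\|\le r_n$, the choice of $\bar x$ gives $\Psi_n(z)\ge\Psi_n(\bar x)-c\theta\|z-\bar x\|$, since $P_{n+1}$ is $c\theta$-Lipschitz on $B_{4r_n}(0)$.
- If $r_k\le\|z-\bar x\|\le2r_k$ with $1\le k\le n$, then (15) gives
$$\Psi_k(z)\ge\Psi_k(x_k)-D_k-P_k(z-x_k)\ge\Psi_k(\bar x)-c\theta\|z-\bar x\|.$$
- If $\|z-\bar x\|\ge r_0$, then (15) gives $\Psi_0(z)\ge\Psi_0(x_0)-\theta r_0\ge\Psi_0(\bar x)-c\theta[z-\bar x]$.

Lemma 3.1 applies with $\rho=r_n$ and $\delta=c\theta$. It remains to take $\theta=\varepsilon/(2c)$.

If $\omega(r)=Lr$, then $\Lambda_k=\nu(\theta/(16L))^q$ for all $k$. At most $1+1/\Lambda_0$ exchange moves are made, which proves the bound on $|J|$. □

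**Remark 3.1** The exponent in that bound cannot be lowered. Take $X=C=\ell_q$, $f=0$ and $f_i(x)=x_i$. By (4), $F_b$ decreases at unit rate from $\bar x$ along $-\sum_{i\in J}e_i$. Hence (5) forces $|J|\ge\varepsilon^{-q}$. For dimension-free Helly-type bounds in the convex setting, see [21].

## 4 Generic Problems

An *$\eta$-solution on $C$* is a feasible point of $C$ whose objective value is within $\eta$ of the infimum over the feasible points of $C$.

**Proposition 4.1** *Consider (P) or (Q). Suppose the collection is admissible on $C$, the set $C$ meets $\operatorname{dom}f$, and $f+F$ (for (P)) or $f$ (for (Q)) is bounded below on $C$. For $r>0$, consider the pairs $(g,b)$ such that, for some $\eta>0$, all $\eta$-solutions on $C$ are finitely constrained and within distance $r$ of each other. The interior $\mathcal U_r(C)$ of the set of these pairs is dense in $\mathcal G\times\ell_\infty(I)$.*

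*Proof* Fix $(g,b)$ and $\varepsilon>0$. For any $\bar x\in X$ and $\sigma>0$, there is a $w\in\mathcal G$ of norm at most 2 with $|w-[\,\cdot-\bar x]|\le\sigma$. In $\mathcal G^1$, it is obtained by smoothing $t\mapsto\min\{t,1\}$ so that it is constant near zero.

*Problem* (P). Apply Theorem 3.1 to $f+g$ and $\{f_i+b_i\}$. We obtain $\bar b$ with $\|\bar b-b\|\le\varepsilon$ and a point $\bar x$, finitely constrained for $\bar b$, such that
$$(f+g+F_{\bar b})(x)\ge(f+g+F_{\bar b})(\bar x)-\varepsilon[x-\bar x]\quad\forall x\in C.$$
Let $\|g'-g-2\varepsilon w\|<\sigma$ and $\|b'-\bar b\|<\sigma$. Every $\sigma$-solution $x$ for $(g',b')$ satisfies
$$\varepsilon[x-\bar x]\le(5+4\varepsilon)\sigma.$$
For small $\sigma$, all these points lie in $B_{r/2}(\bar x)$. By equicontinuity, they are also finitely constrained for $b'$. Thus $\mathcal U_r(C)$ contains a point at distance $O(\varepsilon)$ from $(g,b)$.

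*Problem* (Q). If $\inf_{C\cap\operatorname{dom}f}F_b>0$, all nearby problems are infeasible on $C$, so $(g,b)\in\mathcal U_r(C)$. Otherwise, after decreasing each $b_i$ by $\varepsilon$, we have a feasible point $z_0\in C$. Choose $M\ge1$ with
$$(f+g)(z_0)-\inf_C(f+g)+2\varepsilon\le M\varepsilon.$$
Apply Theorem 3.1 to $f+g$ and the collection formed by the zero function and the functions $M(f_i+b_i)$. Let $\bar x$ be the resulting point, let $c_*,c_i\in[0,\varepsilon]$ be the resulting constants, and put
$$G(x):=\max\Big\{c_*,\ \sup_{i\in I}\big(M(f_i(x)+b_i)+c_i\big)\Big\}.$$
Inequality (5) at $z_0$ shows that $0\le G(\bar x)\le M\varepsilon$. Define
$$\bar b_i:=b_i+(c_i-G(\bar x))/M.$$
Then $\|\bar b-b\|\le\varepsilon$. The point $\bar x$ is feasible for $\bar b$ and, by (4), finitely constrained. Since $G(x)-G(\bar x)\le M(F_{\bar b}(x))_+$,
$$(f+g)(x)+M(F_{\bar b}(x))_+\ge(f+g)(\bar x)-\varepsilon[x-\bar x]\quad\forall x\in C.\tag{16}$$

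Take $g'$ as before, and $b'$ at distance less than $\sigma$ from $(\bar b_i-2\sigma)_{i\in I}$. Then $\bar x$ is feasible for $b'$, and every point feasible for $b'$ satisfies $F_{\bar b}\le3\sigma$. Hence each $\sigma$-solution $x$ satisfies
$$\varepsilon[x-\bar x]\le(3+4\varepsilon+3M)\sigma.$$
We conclude as for (P). □

**Theorem 4.1** *Consider (P) or (Q).*

(i) *Suppose the collection is admissible on $X$, and $f+F$ (for (P)) or $f$ (for (Q)) is bounded below. For a dense open set of pairs $(g,b)$, every global solution is finitely constrained. For a residual subset of it, the problem has a unique global solution whenever it is feasible.*

(ii) *Suppose $X$ is separable and the collection is admissible on a closed neighborhood of each point. For a residual set of pairs $(g,b)$, every local solution is strict and finitely constrained.*

*Proof* (i) Use $\mathcal U_1(X)$ and $\bigcap_k\mathcal U_{1/k}(X)$. For a feasible problem in the latter set, the sets of $\eta$-solutions are nonempty, closed and nested, and their diameters tend to zero as $\eta\downarrow0$. They therefore have exactly one common point.

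(ii) Both $f$ and $f+F$ are locally bounded below. Consider the closed balls $C$, with rational radii and centers in a fixed countable dense set, which satisfy the assumptions of Proposition 4.1. The intersection of the sets $\mathcal U_{1/k}(C)$ over all these balls and all $k$ is residual.

Take a pair in this intersection. Any local solution is an interior point of one of these balls and solves the problem on it. It is therefore the only solution on that ball and is finitely constrained. □

**Remark 4.1** In a reflexive space, take $f_i=\operatorname{dist}(\cdot,\Omega_i)$ and $\sup_ib_i<0$. The theorem then covers generic enlargements of arbitrary nonempty constraint sets $\Omega_i$.

## 5 Necessity of the Assumptions

For a class of collections on $X$, consider two statements. Each is required for every collection in the class and every $f$ with $f+F$ bounded below.

**(GR)** For a residual set of $(g,b)\in\mathcal G\times\ell_\infty(I)$, problem (P) has a unique global solution, and this solution is finitely constrained.

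**(FS)** There are arbitrarily small $(g,b)\in\mathcal G\times\ell_\infty(I)$ for which (P) has a Fréchet finitely stationary global solution.

For equicontinuous collections, (GR) implies (FS).

**Theorem 5.1** *Let $K\subset X^*$ be nonempty and bounded. For the class of collections satisfying*
$$|f_i(x)-f_i(z)|\le\sup_{a\in K}|\langle a,x-z\rangle|\quad\forall x,z\in X,\ i\in I,$$
*each of (GR) and (FS) is equivalent to the relative weak compactness of $K$. In particular, for the class of uniformly Lipschitz collections, each is equivalent to the reflexivity of $X$.*

*Proof* Let $K$ be relatively weakly compact. By (F2), it lies in the image of the unit ball under an operator $T:Z\to X^*$ with $Z$ reflexive. Condition (L) holds with $Y=Z^*$ and $A=T^*|_X$. Theorem 4.1 gives (GR).

Otherwise, take $a_n$ and $x_m$ from (F3). Changing the signs of the $x_m$ if necessary, we have
$$\lim_m\lim_n\langle a_n,x_m\rangle-\lim_n\lim_m\langle a_n,x_m\rangle=3\theta>0.$$
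On the closed linear span $E$ of the $x_m$, the sequence $(a_n)$ converges pointwise to some $a\in E^*$. After discarding finitely many terms, we have $\lim_m\langle a_n-a,x_m\rangle<-2\theta$ for every $n$.

Put $f_n:=a_n$. Let $f:=-a$ on $E$ and $f:=+\infty$ elsewhere. Then $f+F\ge0$.

For every finite $J$, some $x_m$ satisfies $\langle a_n-a,x_m\rangle<-2\theta$ for all $n\in J$. Let $\operatorname{Lip}g\le\theta$, and let $b$ and $\bar x\in E$ be arbitrary. Inequality (1) with $\varepsilon=\theta$ fails at $\bar x+tx_m$ for all $t>0$. Thus (FS) fails. □

**Theorem 5.2** *Suppose $X$ is $q$-convex and contains an isomorphic copy of $\ell_q$. For the class of collections with a given modulus $\omega$, each of (GR) and (FS) is equivalent to (3). This applies to infinite dimensional Hilbert spaces with $q=2$, and to $L^p[0,1]$, $1<p<\infty$, with $q=\max\{p,2\}$.*

*Proof* By Theorem 4.1, (3) implies (GR). Suppose the integral in (3) is finite.

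We first replace $\omega$ by a smaller, more regular function. The function $a(r):=(r/\omega(r))^q$ is nondecreasing, and $\int_0^1a(r)\,dr/r<\infty$. For $r\in\,]0,1]$, put
$$h(r):=\int_1^\infty\frac{a(\min\{rt,1\})}{t^2}\,dt=r\int_r^\infty\frac{a(\min\{t,1\})}{t^2}\,dt.$$
Then $h$ is continuous and nondecreasing, $h\ge a$, and $h(r)/r$ is nonincreasing. By Fubini's theorem, $\int_0^1h(r)\,dr/r<\infty$, so $h(0+)=0$. Define
$$\psi(r):=\frac12\int_0^{\min\{r,1\}}h(t)^{-1/q}dt,\qquad v(r):=\frac{h(r)^{1/q}}r.$$
For $t\le r\le1$ we have $h(t)\ge h(r)t/r$, whence $\psi(r)\le rh(r)^{-1/q}\le\omega(r)$. Thus $\psi$ is concave and nondecreasing, $\psi\le\omega$, and $\psi'(0+)=\infty$. Moreover, $v$ is nonincreasing and $r\psi'(r)v(r)=1/2$ on $]0,1[$.

Identify a closed subspace $E\subset X$ with $\ell_q$ so that $\|x\|_q\le\|x\|$. For $x\in E$, put
$$r_n(x):=\Big(\sum_{k\ge n}|x_k|^q\Big)^{1/q},\qquad f_n(x):=-\psi(r_n(x)),\qquad f(x):=\|x\|.$$
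Extend the $f_n$ to $X$ with modulus $\omega$, and set $f=+\infty$ outside $E$. Note that $F=0$ on $E$.

Let $\operatorname{Lip}g\le1/2$ and $\|b\|\le\delta$, where $0<\delta<1/4$. Suppose $\bar x$ is a global solution of (P). Comparison with the origin gives $\|\bar x\|\le4\delta$.

Fix $J\subset\{1,\dots,N\}$ and write $r_n:=r_n(\bar x)$. Define $u_k:=\bar x_kv(r_k)$ if $r_k>0$, and $u_k:=0$ otherwise. Then
$$\|u\|_q^q=\sum_{r_k>0}(r_k^q-r_{k+1}^q)v(r_k)^q\le q\int_0^{4\delta}\frac{h(t)}t\,dt.$$
If $r_n>0$, the derivative of $r_n(\cdot)$ at $\bar x$ along $u$ is
$$r_n^{1-q}\sum_{k\ge n,\ r_k>0}|\bar x_k|^qv(r_k)\ge r_nv(r_n).$$
Hence the derivative of $f_n$ along $u$ is at most $-1/2$.

If $r_N=0$, change $u_N$ to $\delta$. This leaves the derivatives just computed unchanged. For $n\le N$ with $r_n=0$, it makes the directional derivative of $f_n$ equal to $-\infty$.

For small $\delta$, independently of $N$ and $\bar x$, we have $0<\|u\|\le1/6$. Each function $f+g+f_n$, $n\in J$, then has upper derivative at most $-1/4$ along $u$. Inequality (1) with $\varepsilon=1$ fails at $\bar x+tu$ for all small $t>0$. As $J$ was arbitrary, (FS) fails. □

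## 6 Optimality Conditions

We first return to the hypothesis of [1]. There, a gauge function $\Phi$ bounds the number of indices that may be used to witness stationarity with accuracy $\alpha$.

**Corollary 6.1** *Under the assumptions of Theorem 4.1 (ii), for a residual set of pairs $(g,b)$, every local solution of (P) or (Q) is Fréchet $\Phi$-stationary in the sense of [1, Definitions 6.1 and 6.4], for every gauge function with $\Phi(\alpha)\to\infty$ as $\alpha\downarrow0$.*

*Proof* The solution is a local solution of a finite subproblem. Its index set serves for all $\alpha>0$. □

For smooth data, the approximate multiplier rules become exact.

**Theorem 6.1** *Let $X$ be separable and reflexive, and let $f$ and all $f_i$ be of class $C^1$. Suppose the $f_i$ are uniformly Lipschitz near each point. For a residual set of $(g,b)\in\mathcal G^1\times\ell_\infty(I)$, every local solution $\bar x$ of (Q) has the following properties.*

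(i) *It is strict and finitely constrained. In particular, $J:=\{i\in I\mid f_i(\bar x)+b_i=0\}$ is finite.*

(ii) *The derivatives $f_i'(\bar x)$, $i\in J$, are linearly independent.*

(iii) *There are unique $\lambda_i\ge0$ ($i\in J$) such that*
$$f'(\bar x)+g'(\bar x)+\sum_{i\in J}\lambda_if_i'(\bar x)=0.$$

*Proof* Renorm $X$ by (F1). Let $C$ be one of the balls in the proof of Theorem 4.1 (ii), and let $C'$ be the concentric ball of half the radius. In the definition of $\mathcal U_r(C)$, require also that the active derivatives be linearly independent at every $\eta$-solution lying in $C'$. We show that this set remains dense.

Take $\bar x$ and $\bar b$ as in (16). If $\bar x$ lies on the boundary of $C$, the $\sigma$-solutions in that proof miss $C'$ for small $\sigma$, and nothing has to be added.

Suppose $\bar x$ is an interior point of $C$, and let $J_0$ be its finite active set. Differentiating (16) gives
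$$\langle(f+g)'(\bar x),h\rangle+M\Big(\max_{i\in J_0}\langle f_i'(\bar x),h\rangle\Big)_+\ge-\varepsilon\|h\|\quad\forall h\in X,$$
where the second term is zero if $J_0=\emptyset$. By the convex sum rule, there are $\mu_i\ge0$ with
$$\Big\|(f+g)'(\bar x)+\sum_{i\in J_0}\mu_if_i'(\bar x)\Big\|\le\varepsilon.$$
By Carathéodory's theorem for cones, we may assume that the derivatives indexed by $J_1:=\{i\mid\mu_i>0\}$ are linearly independent. Increase $M$ so that $M\ge\sum_i\mu_i$. For some $\rho\in\,]0,1]$,
$$(f+g)(x)+\sum_{i\in J_1}\mu_i(f_i(x)+\bar b_i)\ge(f+g)(\bar x)-2\varepsilon\|x-\bar x\|\quad\forall x\in B_\rho(\bar x).$$

Decrease $\bar b_i$ by $\varepsilon\rho/M$ for all $i\notin J_1$. Then (16) holds with $2\varepsilon$ in place of $\varepsilon$. Inside $B_\rho(\bar x)$ this follows from the last display, and outside it the penalty has dropped by at most $\varepsilon\rho$.

All constraints outside $J_1$ are now uniformly slack at $\bar x$, and the derivatives indexed by $J_1$ remain independent near $\bar x$. The rest of the proof of Proposition 4.1 gives the required density.

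Every local solution lies in $C'$ for some ball $C$ on which it solves the problem. The argument of Theorem 4.1 (ii) now proves (i) and (ii). Assertion (iii) is the classical multiplier rule for the finite subproblem. □

**Remark 6.1** By (i), (ii) and the continuity of the derivatives, the Fréchet normal constraint qualification of [1, Definition 6.5] holds at all these solutions.

## 7 Concluding Remarks

For admissible collections, the solutions of a generic problem are local solutions of finite subproblems. The finite stationarity assumed in [1] is therefore typical. For global solutions of minimax problems, we have identified the exact limits of this statement: reflexivity for uniformly Lipschitz data, and condition (3) for a prescribed modulus in infinite dimensional Hilbert spaces and in $L^p[0,1]$, $1<p<\infty$.

The results concern perturbed problems and do not assert finite stationarity for a given one. Perturbations in $\ell_\infty(I)$ need not preserve continuity in the index when $I$ carries a topology. We do not know whether separability can be removed from Theorem 4.1 (ii).
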